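# ONLINE CLUSTERING WITH THE OPTIMAL TRADE-OFF BETWEEN ACCURACY AND CONSISTENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many center changes are needed to keep a nearly optimal clustering while $n$ points of aspect ratio $\Delta$ arrive online. For Euclidean $k$-MEANS and metric $k$-MEDIAN, a deterministic reduction makes any $\alpha$-approximate offline algorithm $(1+\epsilon)\alpha$-competitive with $O(k\epsilon^{-2}\log(n\Delta))$ changes in total. The previous guarantee (Chan et al., 2025) was randomized, with ratio $(1+\epsilon)\alpha^2$ and $O(\alpha dk\operatorname{poly}(\epsilon^{-1}\log(n\Delta)))$ changes in dimension $d$. For general $(k,z)$-CLUSTERING we make $O(k\epsilon^{-z-1}\log(n\Delta))$ changes. These bounds are optimal for deterministic algorithms up to constant factors, including the dependence on $\epsilon$. The bound for $k$-MEDIAN is also optimal for randomized algorithms.

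## 1 INTRODUCTION

In $k$-MEANS one is given points in $\mathbb R^d$ and seeks $k$ centers that minimize the sum of squared distances from the points to their nearest centers. Summing $z$-th powers of distances in a metric space gives $(k,z)$-CLUSTERING, whose case $z=1$ is $k$-MEDIAN.

In the online problem the points arrive one by one, and the algorithm reports a center set $C_t$ after each arrival. Lattanzi & Vassilvitskii (2017) proposed to measure its stability by the *consistency* $\sum_t|C_t\setminus C_{t-1}|$. For a constant competitive ratio, they showed that $\tilde O(k^2)$ changes suffice and that roughly $k\log(n\Delta)$ are necessary. Fichtenberger et al. (2021) reduced the upper bound to $\tilde O(k)$.

The closest work to ours is Chan et al. (2025), who reached ratio $1+\epsilon$. From an $\alpha$-approximate offline algorithm they obtain, with high probability, ratio $(1+\epsilon)\alpha^2$ and consistency $O(\alpha dk\operatorname{poly}(\epsilon^{-z}\log(n\Delta)))$. For $k$-MEANS, their analysis allows about $\epsilon^{-14}\log^2\Delta$ changes for each point of an online coreset.

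This leaves two questions. Must the offline ratio be squared? And what does accuracy cost in consistency? The lower bound above does not grow as $\epsilon\to0$.

### 1.1 OUR RESULTS

**Theorem 1.1** (Informal; see Theorem 3.1). *A deterministic polynomial-time reduction makes any $\alpha$-approximate offline algorithm for $k$-MEANS or $k$-MEDIAN $(1+\epsilon)\alpha$-competitive and $O(k\epsilon^{-2}\log(n\Delta))$-consistent.*

The consistency depends on neither $\alpha$ nor the dimension, and the guarantee holds for adaptively chosen inputs. Theorem 5.1 gives matching lower bounds for ratio $1+\epsilon$, regardless of running time. The table shows the factor multiplying $k\log(n\Delta)$ when $k$ is large.

| Problem | Upper bound | Deterministic lower bound | Randomized lower bound |
|---|---|---|---|
| $k$-MEANS in $\mathbb R^d$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | not addressed |
| metric $k$-MEDIAN | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
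| metric $(k,z)$-CLUSTERING | $\epsilon^{-z-1}$ | $\epsilon^{-z-1}$ | $\epsilon^{-2}$ |

We leave open whether randomization helps when $z>1$.

### 1.2 TECHNICAL OVERVIEW

An online coreset for $k$-MEANS can require $\Omega(k\epsilon^{-2}\log n)$ points (Woodruff et al., 2023). We therefore cannot afford $\operatorname{poly}(1/\epsilon)$ changes per coreset point, and we work with the stream itself.

**Tracking clusters.** We keep the current solution, with occasional single swaps, until it is $1+\epsilon$ times worse than the offline solution. We then adopt the offline *partition*. The main lemma shows that the adopted partitions move by only $O(k\epsilon^{-1}\log(n\Delta))$ in total Jaccard distance. Its proof builds on the insight of Fichtenberger et al. (2021) that good solutions resemble each other when centers are expensive to remove.

**Trimmed centers.** We represent a cluster by the best center for a trimmed version of it. This center stays $(1+\epsilon)$-optimal until an $\Omega(\epsilon^z)$ fraction of the cluster changes, or an $\Omega(\epsilon)$ fraction for $k$-MEANS. Trimming is standard in robust statistics, and Barak et al. (2024) prove a similar statement for the 1-median. Here it replaces the multi-scale robust centers of earlier work.

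**A single logarithm.** All movement is charged to scores of the arriving points, based on the radii of Mettu & Plaxton (2003). The scores play the role of online sensitivities, whose sum Cohen-Addad et al. (2023) bound by $O(k\log^2(nd\Delta))$. A potential built from covering problems shows that our scores sum to $O(k\log(n\Delta))$.

**Lower bounds.** As in paging (Sleator & Tarjan, 1985), the adversary repeatedly penalizes a choice made by the algorithm. Our instances tie this choice to the positions of many other centers. Against randomized algorithms, the tie is an error-correcting code.

### 1.3 RELATED WORK

Guo et al. (2021) obtain consistent clustering from local search, charging swaps to their cost improvements. Our swap rule is of this kind. With deletions, constant ratio is achievable with polylogarithmic recourse per update, both amortized (Bhattacharya et al., 2025) and in the worst case (Fan, 2026). Per-update bounds do not give totals that are sublinear in $n$. Cohen et al. (2026) study consistent clustering under differential privacy.

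## 2 PRELIMINARIES

Fix $z\ge1$. Hidden constants depend only on $z$. As in Chan et al. (2025), centers come from a fixed candidate set $\mathcal C$, and input points may be used as centers. We let $\mathcal C$ lie in any metric space $X$. Write $\operatorname{cost}(P,C)=\sum_{p\in P}\operatorname{dist}(p,C)^z$.

By $k$-MEANS we mean the case $X=\mathcal C=\mathbb R^d$, $z=2$. Put
$$\zeta=1\ \text{ for $k$-MEANS},\qquad \zeta=z\ \text{ otherwise}.$$

We allow step $t$ to bring $w_t\ge1$ copies of a point $p_t$, and treat copies as distinct elements. Let $P_t$ be the input so far, $n=\sum_tw_t\ge2$, and $f_t(C)=\operatorname{cost}(P_t,C)$. Let $\mathrm{OPT}_t$ be the optimal cost with $k$ centers, which is nondecreasing in $t$. Nonzero distances between input points lie in $[1,\Delta]$. We write $\Lambda=\log_2(n\Delta)$.

**Definition 2.1.** An algorithm is *$\rho$-competitive* if $f_t(C_t)\le\rho\,\mathrm{OPT}_t$ for all $t$. It is *$\Gamma$-consistent* if $\sum_t|C_t\setminus C_{t-1}|\le\Gamma$, where $C_0=\emptyset$.

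Our algorithm stores a solution as a list of exactly $k$ centers, with repetitions allowed. Assigning each point to a nearest center, with ties broken by list order, gives $k$ possibly empty *clusters*.

The *Jaccard distance* of finite sets is $J(S,T)=|S\triangle T|/|S\cup T|$, with $J(\emptyset,\emptyset)=0$. It is a metric (Levandowsky & Winter, 1971). We also use $(a+b)^z\le2^{z-1}(a^z+b^z)$ for $a,b\ge0$.

## 3 FRAMEWORK AND PROOF OF MAIN THEOREM

**Theorem 3.1.** *Let $0<\epsilon<1$, and suppose that at each step an offline algorithm proposes a set $A_t$ of at most $k$ centers. Algorithm 1 is deterministic, satisfies $f_t(C_t)\le(1+\epsilon)f_t(A_t)$ for every $t$, and has consistency*
$$O\Big(\frac k\epsilon\cdot\min\{k,\epsilon^{-\zeta}\}\cdot\log(n\Delta)\Big).$$
*In particular, $\alpha$-approximate proposals give ratio $(1+\epsilon)\alpha$. The running time is polynomial, apart from the proposals and from $(1+\Theta(\epsilon))$-approximate computations of a best single center.*

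A best single center is the mean for $k$-MEANS. It is found by enumeration when $\mathcal C$ is finite.

The first ingredient is a center that tolerates changes to its cluster.

**Lemma 3.2** (Trimmed centers; proof in Section A). *For some $\eta=\Theta(\epsilon^\zeta)$, one can compute from any finite set $S$ a center $\operatorname{trim}(S)\in\mathcal C$ such that*
$$\operatorname{cost}(T,\operatorname{trim}(S))\le(1+\epsilon/2)\operatorname{cost}(T,v)$$
*for all $v\in\mathcal C$ and all $T$ with $J(S,T)\le\eta$.*

While at most $k$ distinct locations have arrived, we output them, at a total of at most $k$ changes. From now on $t$ ranges over the remaining steps, so $2^{-z}\le\mathrm{OPT}_t\le n\Delta^z$.

Let $V_t$ be the cheaper of $A_t$ and a deterministic $O(1)$-approximation. Local search over the input points provides the latter (Gupta & Tangwongsan, 2008), since restricting centers to input points loses at most a factor $2^z$. Thus $f_t(V_t)\le\beta\,\mathrm{OPT}_t$ for a constant $\beta$.

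Let $M_t$ be the least integer power of two that is at least $\max_{\tau\le t}f_\tau(V_\tau)$, and let $\lambda_t=M_t/k$. Then
$$f_t(V_t)\le M_t\le2\beta f_t(V_t).\tag{1}$$
The value $M_t$ doubles $O(\Lambda)$ times in all. A *phase* is a maximal interval on which it is constant.

---

**Algorithm 1:** Processing step $t$

1. If $t$ begins a phase, set $\mu_t=\lambda_t$ and output REBUILD. Otherwise perform steps 2–4.
2. Let $c\in C_{t-1}$ be the center whose removal increases $f_{t-1}$ least, and let $\pi_t$ be this increase ($\infty$ if $k=1$). Set $\mu_t=\min\{M_t,\max\{\mu_{t-1},\pi_t\}\}$.
3. Let $C'$ be $C_{t-1}$ with $c$ replaced by $p_t$. If $f_t(C')+\mu_t\le f_t(C_{t-1})$, set $\hat C=C'$ (a *swap*). Otherwise set $\hat C=C_{t-1}$.
4. If $f_t(\hat C)\le(1+\epsilon)f_t(V_t)$, output $\hat C$. Otherwise output REBUILD.

**REBUILD** stores, for each $i\in[k]$, sets $S_i,\bar S_i$ (initially empty) and a center $\bar c_i=\operatorname{trim}(\bar S_i)$.

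1. Use a minimum-cost matching to number the clusters $T_1,\dots,T_k$ of $V_t$ on $P_t$ so that $\sum_iJ(S_i,T_i)$ is smallest. Call this sum the *drift* of the rebuild.
2. For each $i$, set $S_i=T_i$. If $J(\bar S_i,T_i)>\eta$, also set $\bar S_i=T_i$ and recompute $\bar c_i$ (a *reset*).
3. Return $(\bar c_1,\dots,\bar c_k)$.

---

By Lemma 3.2, a rebuild returns a solution of cost at most $(1+\epsilon/2)f_t(V_t)$. Hence at every step
$$f_t(C_t)\le(1+\epsilon)f_t(V_t)\le2M_t.\tag{2}$$

For the analysis, let $m_t$ be the largest integer $m$ such that at least $m$ points of $P_t$ lie within distance $(\lambda_t/m)^{1/z}$ of $p_t$. The *score* of step $t$ is $s_t=w_t/m_t\le1$. For every $r>0$,
$$s_t\ge w_t\min\Big\{\frac{r^z}{\lambda_t},\ \frac1{|P_t\cap\operatorname{ball}(p_t,r)|}\Big\},\tag{3}$$
because either $\lambda_t/m_t>r^z$ or the ball contains at least $m_t$ points.

**Lemma 3.3** (Total score; proof in Section B). *$\sum_ts_t=O(k\Lambda)$.*

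**Lemma 3.4** (Drift; proof in Section 4). *In a phase of total score $s$, the number of swaps, the number of rebuilds and the total drift are each $O((k+s)/\epsilon)$.*

*Proof of Theorem 3.1.* The cost bound follows from (2). By Lemmas 3.3 and 3.4, the swaps, rebuilds and drift each total $O(k\Lambda/\epsilon)$.

A rebuild performs at most $k$ resets. Also, by the triangle inequality for $J$, index $i$ is reset only after contributing more than $\eta$ to the drift since its previous reset. So there are $O(\min\{k,1/\eta\}\cdot k\Lambda/\epsilon)$ resets.

The first rebuild changes at most $k$ centers. Every later change is a swap, the undoing of a swap at the next rebuild, or a reset. $\square$

**Running time.** For oblivious inputs in $[\Delta]^d$, Woodruff et al. (2023, Theorem 1.3) irrevocably sample $\tilde O_\epsilon(k)$ weighted points that, with high probability, preserve all $k$-center-set costs on every prefix within $1\pm\epsilon$. We can scale these weights by $1/\epsilon$, round them up, and run Algorithm 1 on the sample. After rescaling $\epsilon$, the ratio and consistency bounds are unchanged. The offline algorithm is then called only $\tilde O_\epsilon(k)$ times, on $\tilde O_\epsilon(k)$ weighted points.

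## 4 BOUNDING THE DRIFT: PROOF OF LEMMA 3.4

Fix a phase and write $M=M_t$, $\lambda=\lambda_t$. The threshold $\mu_t$ is nondecreasing and lies in $[\lambda,M]$.

### 4.1 SWAPS AND REBUILDS

**Lemma 4.1.** *Let $x_t$ and $y_t$ indicate a swap and a rebuild at step $t$. Summing over the phase,*
$$\sum_tx_t+\epsilon\sum_ty_t\frac M{\mu_t}=O(k+s).$$

*Proof.* Let $F_t=f_t(C_t)$. Consider a step other than the first, and write $\mu=\mu_t$ and $C=C_{t-1}$. We claim that
$$\min\{f_t(\hat C),2M\}+x_t\mu\le F_{t-1}+2^{z+2}s_t\mu.\tag{4}$$
The swap rule gives $f_t(\hat C)+x_t\mu=\min\{f_t(C),f_t(C')+\mu\}$. Note also that $\mu<M$ implies $\pi_t\le\mu$.

Suppose $s_t>1/2$. If $\mu=M$, the left side of (4) is at most $3\mu$. Otherwise it is at most $f_t(C')+\mu\le F_{t-1}+2\mu$. Both bounds suffice.

Suppose $s_t\le1/2$. Choose a set $B$ of $m_t-w_t\ge m_t/2$ points of $P_{t-1}$ within distance $(\lambda/m_t)^{1/z}$ of $p_t$. Then $\operatorname{cost}(B,p_t)\le\lambda$. There are two cases.

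- If $\operatorname{cost}(B,C)\le3\mu$, then $|B|\operatorname{dist}(p_t,C)^z\le2^{z-1}(3\mu+\lambda)$. Hence $f_t(C)-F_{t-1}=w_t\operatorname{dist}(p_t,C)^z\le2^{z+2}s_t\mu$.
- If $\operatorname{cost}(B,C)>3\mu$, then $\mu<M$ by (2). Removing $c$ and then serving $B$ from $p_t$ gives $f_t(C')\le F_{t-1}+\pi_t-3\mu+\lambda\le F_{t-1}-\mu$.

This proves (4). At a rebuild, the minimum in (4) is at least $(1+\epsilon)f_t(V_t)$, which by (1) exceeds $F_t$ by at least $\epsilon M/(4\beta)$. At other steps the minimum equals $F_t$. Dividing by $\mu_t\ge\mu_{t-1}$ gives
$$\frac{F_t}{\mu_t}+x_t+y_t\frac{\epsilon M}{4\beta\mu_t}\le\frac{F_{t-1}}{\mu_{t-1}}+2^{z+2}s_t.$$
Sum this inequality. At the first step of the phase, $F_t/\mu_t\le2k$ and $M/\mu_t=k$. $\square$

### 4.2 DRIFT BETWEEN TWO REBUILDS

**Lemma 4.2.** *If $a<b$ are consecutive rebuild times in the phase, the drift at time $b$ is $O(M/\mu_a+\sum_{a<t\le b}s_t)$.*

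*Proof.* Write $\mu=\mu_a$. If $\mu=\lambda$, the claim holds because drift is at most $k$. Otherwise $k\ge2$, and $\pi_\tau\ge\mu$ at some non-initial step $\tau\le a$ of the phase.

Let $Q=P_{\tau-1}$ and $C_{\tau-1}=(c_1,\dots,c_k)$, with clusters $Q_i$. This solution costs at most $2M$ on $Q$, and removing any center adds at least $\mu$. In particular its centers are distinct. Put
$$R_i=\min_{j\ne i}\operatorname{dist}(c_i,c_j),\qquad K_i=Q\cap\operatorname{ball}(c_i,R_i/20).$$
The open balls $H_i$ of radius $R_i/2$ about $c_i$ are disjoint. Call $i$ *good* if

1. $|K_i|(2R_i)^z\ge\mu/2$, and
2. each of $V_a,V_b$ has exactly one center in $H_i$, and it lies within $R_i/10$ of $c_i$.

**Few indices are bad.** Moving $Q_i$ to the center nearest to $c_i$ shows that
$$\mu\le\sum_{q\in Q_i}(\operatorname{dist}(q,c_i)+R_i)^z\le|K_i|(2R_i)^z+21^z\operatorname{cost}(Q_i,c_i).$$
So condition 1 fails for $O(M/\mu)$ indices.

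Let $V\in\{V_a,V_b\}$, so that $\operatorname{cost}(Q,V)\le M$. If condition 1 holds and $V$ has no center within $R_i/10$ of $c_i$, then $\operatorname{cost}(K_i,V)\ge|K_i|(R_i/20)^z=\Omega(\mu)$. This happens for $O(M/\mu)$ indices. Thus $O(M/\mu)$ of the balls $H_i$ contain no center of $V$. Since $V$ has $k$ centers, at most that many contain two or more. Altogether $O(M/\mu)$ indices are bad.

**Good clusters drift little.** Fix a good $i$ and write $R=R_i$. Let $u\in V_a$ and $v\in V_b$ be the centers in $H_i$, with clusters $S\subseteq P_a$ and $T\subseteq P_b$.

A point of $\operatorname{ball}(c_i,R/6)$ is within $4R/15$ of $u$ and $v$, and at least $R/3$ from every other center of $V_a$ and $V_b$. So $S$ contains all points of $P_a$ in this ball, and $T$ contains all points of $P_b$ in it. In particular $K_i\subseteq T$, whence $|T|R^z=\Omega(\mu)$.

We bound $J(S,T)\le|S\triangle T|/|T|$ in two parts. Points of $S\triangle T$ outside $\operatorname{ball}(c_i,R/8)$ are at least $R/40$ from both $u$ and $v$. They contribute
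$$O\big((\operatorname{cost}(S,u)+\operatorname{cost}(T,v))/\mu\big).$$
Points of $S\triangle T$ inside that ball arrived at steps $t\in(a,b]$. For such a step, $P_t\cap\operatorname{ball}(p_t,R/24)\subseteq T$. Since $R^z/\lambda=\Omega(1/|T|)$, inequality (3) bounds its contribution by $w_t/|T|=O(s_t)$.

Match $S$ with $T$ for every good index. Each cluster and each step is counted at most once, so these pairs contribute $O(M/\mu+\sum_{a<t\le b}s_t)$. Match the remaining $O(M/\mu)$ clusters arbitrarily. $\square$

*Proof of Lemma 3.4.* Lemma 4.1 bounds the swaps and, since $M/\mu_t\ge1$, the rebuilds. The first rebuild of the phase has drift at most $k$. For the others, sum Lemma 4.2 and apply Lemma 4.1. $\square$

## 5 LOWER BOUNDS

**Theorem 5.1.** *There is a constant $c=c(z)$ with the following property. Let $\epsilon\le1/c$, $k\ge c$, $n\ge(k/\epsilon)^c$ and $k^c\le\Delta\le2^{\sqrt n}$. Consider streams of at most $n$ unit-weight points with aspect ratio at most $\Delta$.*

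1. *Every deterministic $(1+\epsilon)$-competitive algorithm has consistency $\Omega(k\epsilon^{-1}\min\{k,\epsilon^{-\zeta}\}\Lambda)$. This holds for $k$-MEANS, and for Euclidean $(k,z)$-CLUSTERING with a finite candidate set, in dimension $O(\min\{k,\epsilon^{-\zeta}\})$.*
2. *Let $k\ge\epsilon^{-2}$. In some finite metric space with $\mathcal C=X$, every randomized algorithm that is $(1+\epsilon)$-approximate with probability at least $9/10$ at each step has expected consistency $\Omega(k\epsilon^{-2}\Lambda)$ against an oblivious adversary.*

### 5.1 FROM GADGETS TO STREAMS

A *gadget* is a finite set $G$ in a normed space, with a budget $\kappa<k$ and a price $\pi>0$. Centers may lie anywhere for $k$-MEANS, and must lie in $G$ otherwise. For weights $w$ on $G$, let $\mathrm{opt}_w$ be the optimal cost with $\kappa$ centers. Define the *excess* of a center set of any size by
$$\operatorname{ex}_w(C)=\mathcal L_w(C)-\min_{C'}\mathcal L_w(C'),\qquad\text{where }\mathcal L_w(C)=\operatorname{cost}_w(C)+\pi|C|.$$
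In our gadgets, more than $\kappa$ locations have positive weight. The size $|G|$, the nonzero distances and the nonzero weights all lie between $k^{-O(1)}$ and $k^{O(1)}$.

Consider a game on $L=\lfloor(k-1)/\kappa\rfloor$ copies of $G$. In each round the adversary announces weights $w^1,\dots,w^L$, and the player answers with center sets $C^1,\dots,C^L$. The answer is *accurate* if
$$\sum_b|C^b|\le L\kappa\qquad\text{and}\qquad\sum_b\operatorname{cost}_{w^b}(C^b)\le(1+5\epsilon)\sum_b\mathrm{opt}_{w^b}.$$
Rounds are grouped into *cycles*. Weights never decrease within a cycle. Between cycles they may drop by a factor of at most $1+\theta$, where $\theta=\Theta(\epsilon)$.

The next lemma uses growing weights and scales, as in Lattanzi & Vassilvitskii (2017).

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, a stream can simulate $\Omega(\Lambda/\epsilon)$ cycles. Every $(1+\epsilon)$-approximate output at the end of a round gives an accurate answer. The total number of center changes between consecutive answers within cycles is at most the algorithm's consistency.*

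*Proof.* Place the $L$ copies and $k-L\kappa\ge1$ single *anchor* points of weight 1 at mutual distances at least $D=k^{O(1)}$. Put one anchor at the origin, and keep everything within distance $k^{O(1)}$ of it.

The stream has $1+\lfloor\log\Delta/(4\log n)\rfloor\le\sqrt n$ stages. Stage $i=0,1,\dots$ uses this configuration scaled by $n^{2i}$. The aspect ratio is at most $k^{O(1)}\sqrt\Delta\le\Delta$. In the finite case, $\mathcal C$ consists of the locations of all stages.

In each stage a multiplier $W$ starts at $n^{1/8}$ and grows by a factor $1+\theta$ after each cycle, for as long as $W\le n^{1/4}$. To play a round, insert points until each location of weight $w$ holds at least $\lceil Ww\rceil$ points. These targets never decrease within a stage. A stage has $\Omega(\epsilon^{-1}\log n)$ cycles and uses at most $\sqrt n$ points, which gives the claimed totals.

Measure distances in units of the current stage, and put $U=\sum_b\mathrm{opt}_{w^b}$. Consider the solution consisting of the anchors and an optimal set in each copy. Points from earlier stages lie within $1/n$ of the origin, so they cost at most $1\le\epsilon WU$. Rounding loses at most a factor $1+\epsilon$. Hence $\mathrm{OPT}\le(1+2\epsilon)WU$, and a $(1+\epsilon)$-approximate output costs at most $(1+5\epsilon)WU$.

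Now $U\le k^{O(1)}$ independently of $D$. So for large enough $D$, every location of positive weight has a center within $D/3$. Let $C^b$ be the output centers within $D/3$ of copy $b$. These sets are disjoint, and each anchor uses a further center. The claims follow. $\square$

### 5.2 DETERMINISTIC ALGORITHMS

**Lemma 5.3** (Proof in Section C). *In both settings of Theorem 5.1(1), there is a constant $\omega>0$ such that the following holds for every large power of two $m$. There is a weighted gadget in $\mathbb R^m$ with $\kappa=\Theta(m)$, at least $m-1$ disjoint parts $G_j\subseteq G$, and a gap $g=\Omega(m^{-1/\zeta})$, such that:*

- *(a) For each $j$, some set $C_j$ of $\kappa$ centers has excess $0$, cost $O(1)$, and $\sum_{i\ne j}\operatorname{cost}(G_i,C_j)\le\omega/10$.*
- *(b) Every $C$ of excess at most $g$ can be assigned a* type *$j$ with $\operatorname{cost}(G_j,C)\ge\omega$.*
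- *(c) If $C$ and $C'$ have different types, then $|C'\setminus C|=\Omega(m)$.*

*Proof of Theorem 5.1(1).* Let $\theta=K\epsilon$ for a large constant $K$. Choose $m=\Theta(\min\{k,\epsilon^{-\zeta}\})$ so that $\kappa<k$ and $g\ge\theta\omega$. Below, cost and excess refer to the weights of Lemma 5.3.

A cycle starts from these weights and has $m/2$ rounds. After each answer, in every copy whose center set has a type $j$ that is not yet raised, the adversary *raises* $j$ by multiplying the weights of $G_j$ by $1+\theta$. Let $R^b$ be the raised indices in copy $b$.

Each copy always has an unraised index. By (a), raising has therefore increased its optimum by at most $\theta\omega/10$. For an accurate answer, using $\sum_b|C^b|\le L\kappa$, we get
$$\frac1L\sum_b\Big(\operatorname{ex}(C^b)+\theta\sum_{j\in R^b}\operatorname{cost}(G_j,C^b)\Big)\le\frac{\theta\omega}{10}+O(\epsilon)\le\frac{\theta\omega}5.$$
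The summands are nonnegative, so at least $4L/5$ of them are below $\theta\omega$. By (b), these copies have an unraised type.

Hence at least $3L/5$ copies change type between consecutive rounds. By (c), this takes $\Omega(Lm)=\Omega(k)$ changes. A cycle thus forces $\Omega(km)$ changes, and Lemma 5.2 completes the proof. $\square$

Part 2 of Theorem 5.1 is proved in Section D.

# Appendices

## A TRIMMED CENTERS: PROOF OF LEMMA 3.2

Let $\eta\le1/12$. If $S$ is empty then so is $T$, and any center works. Otherwise put $N=|S|$. Let $\rho$ be the least radius of a closed ball, centered at a point of $S$, that misses at most $4\eta N$ points of $S$. Let $S_0$ be the points of $S$ in this ball. Define $c=\operatorname{trim}(S)$ to be a $(1+\eta^{1/z})$-approximate single center for $S_0$. For $k$-MEANS, take the mean of $S_0$.

Let $J(S,T)\le\eta$. Then $|S\triangle T|\le2\eta N$, so $|S_0\triangle T|\le6\eta N$ and $|S_0\cap T|\ge N/2$. Fix $v\in\mathcal C$ and put $E=\operatorname{cost}(T,v)$. We first show that
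$$\operatorname{cost}(S_0\cup T,v)=O(E).\tag{5}$$

The points of $S$ at distance less than $\rho/2$ from $v$ are pairwise closer than $\rho$. By minimality of $\rho$, more than $4\eta N$ points of $S$ are therefore at distance at least $\rho/2$ from $v$. At least $2\eta N$ of these lie in $T$, so $\eta N\rho^z=O(E)$.

Some $p\in S_0\cap T$ has $\operatorname{dist}(p,v)^z\le2E/N$. Each of the at most $2\eta N$ points of $S_0\setminus T$ is within $2\rho$ of $p$, and so costs $O(\rho^z+E/N)$ at $v$. This proves (5).

**General case.** By (5), $\operatorname{cost}(S_0,c)\le\operatorname{cost}(S_0,v)+O(\eta^{1/z}E)=O(E)$. Put $\delta=\operatorname{dist}(c,v)$. Averaging the triangle inequality over $S_0$ gives $N\delta^z=O(E)$. By the mean value theorem and Hölder's inequality,
$$\sum_{q\in S_0\triangle T}\big|\operatorname{dist}(q,c)^z-\operatorname{dist}(q,v)^z\big|\le z(6\eta N\delta^z)^{1/z}\Big(\sum_{q\in S_0\triangle T}(\operatorname{dist}(q,v)+\delta)^z\Big)^{1-1/z}.$$
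The right side is $O(\eta^{1/z}E)$. Together with the bound on $S_0$, this gives $\operatorname{cost}(T,c)-E=O(\eta^{1/z}E)$.

**$k$-MEANS.** It suffices to let $v$ be the mean of $T$. Since $\sum_{q\in T}(q-v)=0$, Cauchy–Schwarz and (5) give
$$|S_0|\,\|c-v\|\le\sum_{q\in S_0\triangle T}\|q-v\|=O(\sqrt{\eta NE}).$$
Hence $\operatorname{cost}(T,c)-E=|T|\,\|c-v\|^2=O(\eta E)$.

In both cases, take $\eta$ to be a small constant times $\epsilon^\zeta$. $\square$

## B TOTAL SCORE: PROOF OF LEMMA 3.3

For $1\le j\le\lfloor\log_2n\rfloor+1$, put $r_j(\lambda)=\frac12(\lambda/2^j)^{1/z}$ and
$$\Psi_j(P,\lambda)=\min_{F\subseteq X}\Big(|F|+2^{-j}\big|\{p\in P:\operatorname{dist}(p,F)>r_j(\lambda)\}\big|\Big).$$
That is, we pay 1 for each ball of radius $r_j$ and $2^{-j}$ for each uncovered point. Let $\Psi=\sum_j\Psi_j$. Inserting points never decreases any $\Psi_j$.

**Step $t$ adds at least $s_t/2$.** Choose $j$ with $2^{j-1}\le m_t<2^j$. By maximality of $m_t$, fewer than $2^j$ points of $P_t$ lie within $2r_j(\lambda_t)$ of $p_t$. An optimal $F$ for $\Psi_j(P_t,\lambda_t)$ therefore leaves $p_t$ uncovered, since deleting a ball that covered it would strictly lower the objective. Using the same $F$ for $P_{t-1}$ gives
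$$\Psi(P_t,\lambda_t)-\Psi(P_{t-1},\lambda_t)\ge w_t2^{-j}\ge s_t/2.\tag{6}$$

**Doubling $\lambda$ removes $O(k)$.** Suppose that a set $V$ of at most $k$ centers has $\operatorname{cost}(P,V)\le k\lambda$, and write $r_j=r_j(\lambda)$. Summing a geometric series for each point gives
$$\sum_j2^{-j}\big|\{p\in P:\operatorname{dist}(p,V)>r_j/2\}\big|\le2\cdot4^z\operatorname{cost}(P,V)/\lambda=O(k).\tag{7}$$
In particular, taking $F=V$ shows that $\Psi(P,\lambda)=O(k\log n)$.

List $V$ in farthest-first order $u_1,u_2,\dots$. Let $g_i$ be the distance from $u_i$ to its predecessors, with $g_1=\infty$. The points of $N(x)=\{u_i:g_i>x\}$ are pairwise more than $x$ apart, and every point of $V$ is within $x$ of $N(x)$.

Let $F'$ be optimal for $\Psi_j(P,2\lambda)$, whose balls have radius at most $2r_j$. Define
$$F=\{u\in N(r_j/2):\operatorname{dist}(u,F')\le3r_j\}.$$
If $p$ was covered by $F'$ and $\operatorname{dist}(p,V)\le r_j/2$, then $p$ is within $r_j$ of $F$. Moreover, each point of $F'$ is within $3r_j$ of at most one point of $N(6r_j)$. Therefore
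$$|F|\le|F'|+|\{i:r_j/2<g_i\le6r_j\}|.$$
Each $i$ is counted for $O(1)$ values of $j$. Summing over $j$ and using (7),
$$\Psi(P,\lambda)\le\Psi(P,2\lambda)+O(k).\tag{8}$$

At each step, first double $\lambda$ as often as needed to pass from $\lambda_{t-1}$ to $\lambda_t$, applying (8) with $P_{t-1}$ and $V_{t-1}$. Then insert the new points and apply (6). There are $O(\Lambda)$ doublings, the initial potential is nonnegative, and the final potential is $O(k\log n)$. Hence $\sum_ts_t=O(k\Lambda)$. $\square$

## C THE GADGETS: PROOF OF LEMMA 5.3

Let $e_i$ denote the standard basis vectors of $\mathbb R^m$. Throughout, $m$ is sufficiently large.

### C.1 FINITE CANDIDATE SETS

Let $\gamma=(20m)^{-1/z}$. For $i\ne j$, place a point $x_{ij}=(e_i+\gamma e_j)/\sqrt2$ of weight $1/(m-1)$. The parts are $G_i=\{x_{ij}:j\ne i\}$.

Points in one part are at distance $\gamma$. The *partners* $x_{ij},x_{ji}$ are at distance $1-\gamma$. All other distances are at least $\sqrt{1-\gamma+\gamma^2}\ge1-\gamma/2$. Put
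$$A=(1-\gamma/2)^z,\qquad\delta=A-(1-\gamma)^z=\Theta(\gamma),\qquad\iota=\gamma^z\tfrac{m-2}{m-1}.$$
Take $\kappa=m-1$, $\pi=A-\iota-\delta/2$, $g=\delta/4$, $\omega=1/2$, and $C_j=\{x_{ij}:i\ne j\}$. The sets $C_j$ are pairwise disjoint.

Suppose that $C$ misses $q$ parts and has $m-q+h$ centers, where $h\ge0$. Let $a\le|C|$ count the points in missed parts whose partners lie in $C$. Then
$$\operatorname{cost}(C)\ge qA-\frac{a\delta}{m-1}+(m-q)\iota-\frac{h\gamma^z}{m-1},$$
with equality for $C_j$. Consequently
$$\mathcal L(C)-\mathcal L(C_j)\ge\frac{(q+1)\delta}2-\frac{a\delta}{m-1}+\frac h2.$$
If $q=0$, then $a=0$ and the right side is at least $\delta/2$. If $q\ge1$, then $a\le m-1+h$ and it is at least $(q-1)\delta/2+h/4$. So each $C_j$ has excess 0. Its cost outside $G_j$ is at most $m\gamma^z=\omega/10$, which proves (a).

Excess at most $g$ forces $q=1$, $h=0$ and $a\ge\frac34(m-1)$. Let the type be the index $j$ of the missed part. Then $\operatorname{cost}(G_j,C)\ge(1-\gamma)^z\ge\omega$, which proves (b). At least three quarters of the $m-1$ centers lie in $C_j$, which proves (c). $\square$

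### C.2 $k$-MEANS

Index the coordinates by $\mathbb F_2^{\log_2m}$. Put $r=m^{1/4}$, $\chi=49/50$, $\varrho=\sqrt{r^2+\chi^2}$ and $\nu=r^{-6}/100$. The gadget consists of:

- a *hub* at the origin, of weight $1/49$;
- for each $j\ne0$, a *site* $h_j$ of weight 1, with coordinates $h_j(i)=(-1)^{\langle i,j\rangle}r^{-2}$;
- for each $i$, a *probe* $re_i$ of weight $\nu$ and a *post* $(r+\varrho)e_i$ of weight $r^{-2}$.

The sites are orthonormal. Take $G_j=\{h_j\}$, $\kappa=2m-1$, $\pi=1/8$, $\omega=10^{-4}$, and $g=g_0/m$ for a small constant $g_0$. The hub will pull one site's center towards the origin. The signs of that site then decide which probes pull on their posts.

Let $C$ have excess at most $g$. Moving every center to the mean of its cluster cannot save more than $g$. So
$$\sum_{c\in C}(\text{weight of the cluster of }c)\cdot\|c-\text{its mean}\|^2\le g.\tag{9}$$

**One center per site and post.** The balls of radius $1/2$ about sites and $r/2$ about posts are disjoint. A site or post with no center in its ball costs at least $1/4$. Thus $\mathcal L(C)\ge(\kappa+1)/8$ unless $C$ consists of exactly one center in each ball. Opening all sites and posts gives
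$$\mathcal L\le\kappa/8+1/49+m\nu\varrho^2<\kappa/8+1/16,$$
so $C$ has this form.

Comparing distances, each site and post is served by its own center. Each probe is served by a site center or by the center of its own post. The hub is served by the center of some site $h_j$, and we call $j$ the type of $C$.

**Site centers.** Without probes, the cluster of $h_j$ has mean $\chi h_j$, and every other site cluster has its site as its mean. Probes move such a mean by at most $\nu(r\sqrt m+m)\le r^{-2}/50$. By (9), each site center is therefore within $r^{-2}/10$ of the position just described. In particular $\operatorname{dist}(h_j,C)\ge1/100$, which proves (b).

This displacement changes squared distances to probes by at most $1/(2r)$. So the squared distance from probe $i$ to the center of $h_j$ is

- at most $\varrho^2-1/r$ if $h_j(i)>0$;
- between $\varrho^2+1/r$ and $\varrho^2+3/r$ if $h_j(i)<0$.

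Its squared distance to any other site center is at least $r^2+1-3/r>\varrho^2+3/r$. Those centers thus serve only their own sites, and in a minimizer of $\mathcal L$ they coincide with them. Invertible linear maps of the index space preserve the gadget and act transitively on the sites. Hence minimizers of every type exist, which proves (a).

**Post centers.** The mean of a post's cluster is the post itself, unless its probe joins. In that case the mean moves by $\xi=\nu\varrho/(\nu+r^{-2})=\Theta(r^{-3})$.

Call a post *tight* if its center is within $\xi/4$ of the mean. Any other post contributes at least $r^{-2}\xi^2/16=\Omega(m^{-2})$ to (9). For small $g_0$, all but $m/8$ posts are tight.

The center of a tight post has squared distance $\varrho^2\pm O(r^{-2})$ from its probe. It therefore serves probe $i$ exactly when $h_j(i)<0$. Its distance from the post is at least $3\xi/4$ in that case, and at most $\xi/4$ otherwise.

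Two sites differ in $m/2$ signs. For two solutions of different types, at least $m/4$ of the corresponding posts are tight in both, and their centers differ. This proves (c). $\square$

## D RANDOMIZED ALGORITHMS: PROOF OF THEOREM 5.1(2)

We build a gadget for $z=1$. Raising its distances to the power $1/z$ gives a metric with the same costs for general $z$. Every finite metric embeds isometrically in $\ell_\infty$, so Lemma 5.2 applies.

We use the following result of Gallager (1963). There is $\delta>0$ such that, for every large multiple $\ell$ of 5, some binary linear code of length $\ell$ and minimum distance at least $\delta\ell$ is defined by $3\ell/5$ parity checks, with five coordinates per check and three checks per coordinate. Its dimension is at least $2\ell/5$. So there is a set $I$ of $2\ell/5$ coordinates on which codewords take every pattern. Identify the coordinates with $\mathbb Z_\ell$.

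**A set system.** The *tokens* are $\mathrm{row}_a$ and $\mathrm{col}_a$ for $a\in\mathbb Z_\ell$, together with $(c,a,\sigma)$ for each check $c$, coordinate $a\in c$ and bit $\sigma$. There are two kinds of sets, each with five tokens:

- $E_{a,b,\sigma}=\{\mathrm{row}_a,\mathrm{col}_b\}\cup\{(c,a,\sigma):c\ni a\}$, for $a,b\in\mathbb Z_\ell$ and each bit $\sigma$;
- the *check sets* $E_{c,\tau}=\{(c,a,1-\tau_a):a\in c\}$, for each even-parity assignment $\tau$ to $c$.

The exact covers of the tokens are precisely the families consisting of the sets $E_{a,b(a),x_a}$ and $E_{c,x|_c}$, for a permutation $b$ and a codeword $x$.

**The gadget.** Every token is a point of weight 1. Each set $E$ has *twins* $E^0,E^1$ at distance $1/10$, with weights $3+u_E$ and $0$ respectively. The adversary controls $u_E\in[0,1]$. We set $\operatorname{dist}(E^1,y)=2-1/10$ for each token $y\in E$.

Each check set $E$ also has $\ell$ private pairs of twins $q^0,q^1$, called *posts*. The two posts of a pair have weight 3 each and are at distance $1/\ell$. Each pair has two *probes* $y^0,y^1$ of weight $1/\ell$, with
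$$\operatorname{dist}(y^\sigma,q^\sigma)=\operatorname{dist}(y^\sigma,E^{1-\sigma})=2-1/\ell.$$
All other distances are 2. This is a metric: non-twin distances lie in $[1.9,2]$, and the distances from two twins to any third point differ by at most their mutual distance. Let $\kappa=\Theta(\ell^2)$ be the number of twin pairs, and let $\pi=4$.

Call $C$ *proper* if it consists of one point from each twin pair. If a pair has no center, opening its first twin saves at least $5.7$. If every pair has a center and $C$ is not proper, we can close a token, a probe or a redundant second twin at cost at most 2. So improper sets have excess at least 1.

For proper $C$, call $E$ *active* if $E^1\in C$. Let $n_y$ be the number of active sets containing token $y$. Call a post pair of $E$ *mismatched* if $C$ contains $E^\sigma$ and $q^{1-\sigma}$ for some $\sigma$. Since every set has five tokens, $\operatorname{cost}(C)$ equals a constant plus
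$$\frac1{10}\sum_{E\text{ active}}u_E+\frac1{10}\sum_y\Big(\frac35(n_y-1)+\mathbf 1[n_y=0]\Big)+\frac{\#\text{mismatched pairs}}{\ell^2}.\tag{10}$$
A token's summand is 0 if $n_y=1$ and at least $2/5$ otherwise. The constant is $O(\ell)$.

**The adversary.** All copies receive the same weights. Cycle $r$ begins with a round in which $u=0$ on check sets and
$$u_{E_{a,b,\sigma}}=\frac{(b-a-r)\bmod\ell}{\ell}.$$
Then there is one round for each $a\in I$. In it the adversary draws a uniform bit $x_a^*$ and raises $u_{E_{a,a+r,1-x_a^*}}$ from $0$ to $1/2$. No $u_E$ drops by more than $1/\ell$ between cycles, so we may take $\theta=1/\ell$.

The bits drawn so far always extend to a codeword. With $b(a)=a+r$, some proper set therefore makes (10) zero. So (10) is the excess, and $\mathrm{opt}=O(\ell)$.

Let $g=\min\{1/25,\delta/10\}$. A set of excess below $g$ is proper and gives an exact cover with $\sum_{E\text{ active}}u_E<2/5$. Since $b$ is a permutation, $\sum_a((b(a)-a-r)\bmod\ell)$ is a multiple of $\ell$. It is less than $2\ell/5$, so it is zero, and $b(a)=a+r$ for all $a$. No raised set is active. Hence the codeword agrees with all bits drawn in this cycle.

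Two different codewords differ on at least $3\delta\ell/5$ checks, and each such check has two check sets whose activity differs. A set of excess below $g$ has fewer than $g\ell^2$ mismatched pairs. So two such sets with different codewords differ in at least $(6\delta/5-2g)\ell^2\ge\delta\ell^2$ posts.

**Counting changes.** Choose $\ell=\Theta(1/\epsilon)$ with a small enough constant that $\kappa<k$ and $5\epsilon\cdot\mathrm{opt}\le g/10$. In an accurate answer the average excess is at most $g/10$, so at least $0.9L$ copies have excess below $g$.

The next bit is independent of this answer. With probability at least $1/2$, it contradicts the codewords of at least $0.45L$ of these copies. If the next answer is also accurate, at least $0.35L$ copies change codeword. These events occur together with probability at least $0.9/2-0.1=0.35$.

Each of the $2\ell/5$ rounds thus causes $\Omega(L\ell^2)=\Omega(k)$ changes in expectation, so a cycle causes $\Omega(k/\epsilon)$. By Lemma 5.2 the expected total is $\Omega(k\epsilon^{-2}\Lambda)$. The stream is drawn independently of the algorithm, so some fixed stream attains this bound. $\square$
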